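# Small Bases Suffice: Optimal Approximate Bases for the Hessians of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Basis Learn framework of Qian, Islamov, Safaryan and Richtárik encodes the Hessians of a generalized linear model by $r^2$ coefficients in a fixed basis, where $r$ is the dimension spanned by the data. Newton-type methods tolerate inexact Hessians, so we ask how many fixed matrices are needed to *approximate* all Hessians of the model. For arbitrary data, we show that $O(r/\varepsilon^2)$ outer products of data points give operator-norm error $\varepsilon$ times the smoothness bound, and that this order is optimal over all bases. This exchanges the quantifiers in the Batson–Spielman–Srivastava theorem: one sparse support serves every bounded reweighting. For relative error, the worst-case number of outer products with nonnegative coefficients is $\Theta(\kappa\log\kappa/\varepsilon^2)$, where $\kappa$ is the finite-sum condition number. The logarithm is absent for a single Hessian, but is necessary here. Logistic regression attains these lower bounds.

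## 1 Introduction

A server and $n$ devices wish to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac\lambda2\|x\|^2,\qquad f_i(x):=\frac1m\sum_{j=1}^m\varphi_{ij}(a_{ij}^\top x).\tag{1}$$

Here $\lambda>0$, the vectors $a_{ij}$ are stored on device $i$, and the losses are twice continuously differentiable with $0\le\varphi_{ij}''\le\nu$. This is a regularized generalized linear model (GLM). Logistic regression has $\nu=1/4$. We make no assumption on the distribution of the data.

The expensive part of a distributed Newton step is the transmission of the local Hessians. Qian et al. [14] let each device agree with the server on a list of matrices before training, and afterwards send only coefficients. Their list represents every Hessian exactly. A matrix within a small constant factor of the Hessian already gives a local linear rate that is free of the condition number. This suggests a question.

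> *How short can the list be if it only has to approximate every Hessian?*

### 1.1 Earlier work on approximating Hessians

The Newton-type methods closest to this question are NewtonLearn [10], FedNL [20] and Basis Learn [14]. They use, respectively, all outer products of the data, the standard basis, and a basis adapted to the span of the data. They compress the coefficients, but the underlying representation is exact.

A second line of work approximates one sum of rank-one matrices. Sampling needs $O(r\log r/\varepsilon^2)$ terms in rank $r$ [19], and Batson, Spielman and Srivastava [4] removed the logarithm. Later work treats stable rank [8], gives a discrepancy proof [16], and preserves linear constraints [7]. The selected terms depend on the matrix being approximated.

Two approaches cover many Hessians at once. Hendrikx et al. [9] prove uniform concentration of subsampled Hessians over a ball. For general bounded data, their Theorem 3 asks for at least of order $r^2/\varepsilon^2$ samples when the data are isotropic; they improve this under a sub-Gaussian assumption. Alternatively, all Hessians lie in a zonotope in the space of matrices. Such zonotopes were sparsified by Aubrun and Lancien [3] in the language of quantum measurements, and the optimal theorem for general zonotopes is due to Reis and Rothvoss [17]. It gives a stronger, multiplicative guarantee, but needs $O(r^2/\varepsilon^2)$ terms here. We know of no earlier bound below $r^2$ that holds for all Hessians and arbitrary data.

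## 2 Motivation and Contributions

Fix a device $i$ and put $b_j:=\sqrt{\nu/m}\,a_{ij}$, discarding zero vectors. Define

$$H(w):=\sum_{j=1}^m w_jb_jb_j^\top,\qquad L:=\|H(\mathbf 1)\|,\qquad T:=\operatorname{tr}H(\mathbf 1),\qquad \kappa:=T/\lambda .$$

Every Hessian $\nabla^2f_i(x)$ equals $H(w)$ for some $w\in[0,1]^m$, namely $w_j=\varphi''_{ij}(a_{ij}^\top x)/\nu$. The number $L$ bounds the smoothness constant of $f_i$. If $r$ is the dimension of the span of the $b_j$, then $L\le T\le rL$.

### 2.1 Exact representation

The matrices $H(w)$ span a space of dimension at most $\min\{m,r(r+1)/2\}$, with equality for generic data. So the basis of [14] has the right order of size for representing all of them exactly when $m$ is large.

### 2.2 One Hessian at a time

By [4], each $H(w)$ is close to a combination of $O(r/\varepsilon^2)$ of the matrices $b_jb_j^\top$. However, the selection changes with $w$. It therefore gives no short list that the server can store in advance.

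### 2.3 All Hessians at once

We fix the selected points and allow the device to refit their coefficients at every iterate. The coefficient of a selected point may depend on the curvature at all other points. This freedom is essential: with fixed weights, order $r^2$ points can be necessary (Proposition 6.3).

**Table 1.** Number of fixed matrices for operator-norm error $\varepsilon L$, when $T$ is of order $rL$.

| Approach | Number of matrices | Hessians covered |
|---|---|---|
| NewtonLearn [10] | $m$ | all, exactly |
| Basis Learn [14] | $r^2$ | all, exactly |
| Spectral sparsification [4] | $O(r/\varepsilon^2)$ | one |
| Subsampled loss [9, Theorem 3] | order $r^2/\varepsilon^2$ or more | those on a ball |
| Zonotope sparsification [17] | $O(r^2/\varepsilon^2)$ | all |
| **Theorem 4.1** | $O(r/\varepsilon^2)$ | all |
| **Theorem 6.1** (lower bound) | $\Omega(\min\{r^2,r/\varepsilon^2\})$ | all |

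### 2.4 Contributions

**(1) A basis of linear size.** A fixed set of $O(T/(L\varepsilon^2))\le O(r/\varepsilon^2)$ data points approximates every $H(w)$ within $\varepsilon L$, with nonnegative coefficients (Theorem 4.1). This is the same order as the worst case for a single matrix.

**(2) Relative error.** A fixed set of $O(\kappa\log(2+\kappa)/\varepsilon^2)$ points approximates every regularized Hessian within a factor $1\pm\varepsilon$. The bound does not involve $m$ or $d$. Independent sampling achieves it with a logarithm of $m$ in place of that of $\kappa$ (Theorem 5.1).

**(3) Matching lower bounds.** The first bound is optimal among all subspaces of matrices. The second is optimal, including the logarithm, among nonnegative combinations of data outer products (Theorems 6.1 and 6.2). For general smooth convex losses, no subquadratic basis exists.

**(4) A local rate.** Newton's method with these bases contracts the error by a factor $O(\varepsilon)$ per round near the solution (Theorem 5.2).

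## 3 Matrix Zonotopes and Supports

Let $\mathcal S^d$ be the space of symmetric $d\times d$ matrices. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $t_+:=\max\{t,0\}$. The letters $C,C_0,C_1,\dots$ and $c_0,c_1,\dots$ denote positive absolute constants. For $\omega\in\mathbb R^m_+$, define the zonotope

$$\mathcal Z(\omega):=\{H(h):0\le h\le \omega\}.$$

All Hessians of $f_i$ belong to $\mathcal Z(\mathbf 1)$.

**Definition 3.1.** A matrix $G\in\mathcal S^d$ is a *relative $\varepsilon$-approximation* of $H\succeq0$ if

$$(1-\varepsilon)(H+\lambda I)\preceq G+\lambda I\preceq(1+\varepsilon)(H+\lambda I).\tag{2}$$

A set $S\subseteq[m]$ is a *relative $\varepsilon$-support* if every $H\in\mathcal Z(\mathbf 1)$ has such an approximation $G=H(h)$, where $h\ge0$ vanishes outside $S$.

A maximal linearly independent subfamily of $\{b_jb_j^\top\}_{j\in S}$ extends to a basis of $\mathcal S^d$ made of positive semidefinite matrices, the type of basis used by BL3 in [14]. All our approximations then occupy the same $|S|$ or fewer coordinates.

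The next lemma removes the quantifier over $w$.

**Lemma 3.2.**

(i) Suppose that $\big|\sum_j(\omega_j-1)(b_j^\top Zb_j)_+\big|\le\delta\|Z\|_*$ for all $Z\in\mathcal S^d$. Then $\mathcal Z(\omega)$ and $\mathcal Z(\mathbf 1)$ have Hausdorff distance at most $\delta$ in the operator norm.

(ii) Suppose that all $X,Y\succeq0$ with $b_j^\top Yb_j\le b_j^\top Xb_j$ for every $j\in S$ satisfy

$$\sum_{j=1}^m\big((1-\varepsilon)b_j^\top Yb_j-b_j^\top Xb_j\big)_+\le\frac{\varepsilon\lambda}2\operatorname{tr}(X+Y).\tag{3}$$

Then $S$ is a relative $\varepsilon$-support.

## 4 Bases with Additive Error

**Theorem 4.1 (Linear size).** For all $b_1,\dots,b_m$ and $\varepsilon\in(0,1]$, there is $\omega\in\mathbb R^m_+$ with at most

$$\frac{C\,T}{L\varepsilon^2}\le\frac{Cr}{\varepsilon^2}$$

nonzero entries such that $\mathcal Z(\omega)$ and $\mathcal Z(\mathbf 1)$ have Hausdorff distance at most $\varepsilon L$ in the operator norm. Moreover, $\operatorname{tr}H(\omega)\le2T$. In particular, for every $x\in\mathbb R^d$ there is $0\le h\le\omega$ with $\|H(h)-\nabla^2f_i(x)\|\le\varepsilon L$.

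Applying the theorem to the vectors $H(\mathbf 1)^{-1/2}b_j$, within their span, gives an invariant form.

**Corollary 4.2.** There is a set $S$ with $|S|\le Cr/\varepsilon^2$ such that, for every $w\in[0,1]^m$, some $h\ge0$ supported on $S$ satisfies

$$-\varepsilon H(\mathbf 1)\preceq H(h)-H(w)\preceq\varepsilon H(\mathbf 1).$$

The case $w=\mathbf 1$ is the theorem of [4], up to the constant. For graph Laplacians, the corollary gives one subgraph with $O(|V|/\varepsilon^2)$ edges that carries a $(1\pm\varepsilon)$ spectral sparsifier for *every* rescaling of the edge weights by factors in $[1/2,1]$.

With an extra factor $\log r$, the corollary could be obtained from Lemma 3.2(i), Rudelson's inequality [19] and the contraction principle. To avoid this factor, we follow the plan of Reis and Rothvoss [17]: prove a one-sided measure estimate, symmetrize, and apply partial coloring. Their volume estimate would have an exponent of order $r^2$, the dimension of the zonotope. Our main step, Lemma B.2, has an exponent of order $r$. It writes $Z=Y-X$ and sorts each pair $(b_j^\top Xb_j,\,b_j^\top Yb_j)$. Sorting preserves variances and increases covariances, so Slepian's inequality reduces the nonlinear problem to two linear ones. Measure estimates for linear matrix sums also appear in [2, 17].

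## 5 Bases with Relative Error

An additive error $\varepsilon\lambda$ implies (2). Hence Theorem 4.1 gives a relative support of size $O(\kappa L/(\lambda\varepsilon^2))$. The factor $L/\lambda$ can be replaced by a logarithm.

**Theorem 5.1 (Relative supports).** Let $\varepsilon,\zeta\in(0,1/2]$.

(i) Draw

$$s\ge\frac{C\kappa}{\varepsilon^2}\log\frac{2+m\varepsilon^2}{\zeta}$$

indices independently, with probabilities $\pi_j=\|b_j\|^2/T$. With probability at least $1-\zeta$, they form a relative $\varepsilon$-support.

(ii) There always exists a relative $\varepsilon$-support of size at most $C\kappa\log(2+\kappa)/\varepsilon^2$.

The difficulty is that the metric in (2) changes with the Hessian. We describe each possible violation of (3) by the mistakes of an online learner, as in sample compression [6]. Online learning of matrices is studied in [1] and, with a log-determinant potential, in [5]. Our potential is also monotone in a scale parameter, so that all scales share one mistake budget. Talagrand's ellipsoid theorem [22] uses a similar telescoping over scales.

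Algorithm 1 shows how a support is used. The subscript $i$ again indicates the device.

> **Algorithm 1** (Newton's method with fixed supports)
>
> 1. **Initialization:** device $i$ chooses a relative $\varepsilon$-support $S_i$ and sends $\{b_{ij}\}_{j\in S_i}$ to the server.
> 2. **for** $k=0,1,\dots$ **do** steps 3–5.
> 3. Device $i$ finds $h_i^k\in\mathbb R_+^{S_i}$ such that (2) holds for $G=H_i(h_i^k)$ and $H=\nabla^2f_i(x^k)$. This is a semidefinite feasibility problem.
> 4. Device $i$ sends $h_i^k$ and $\nabla f_i(x^k)$.
> 5. The server forms $G^k=\frac1n\sum_iH_i(h_i^k)+\lambda I$ and broadcasts $x^{k+1}=x^k-(G^k)^{-1}\nabla f(x^k)$.

Nonnegative coefficients give $G^k\succeq\lambda I$, so no projection is needed. The rate follows from a standard inexact Newton argument. Let $x^*$ minimize $f$, and write $|v|_\star^2:=v^\top\nabla^2f(x^*)v$.

**Theorem 5.2 (Local linear convergence).** Let $\nabla^2f$ be $M$-Lipschitz in the operator norm, and let $\varepsilon\le1/10$. If $|x^0-x^*|_\star\le\varepsilon\lambda^{3/2}/M$, then

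$$|x^k-x^*|_\star\le(4\varepsilon)^k|x^0-x^*|_\star\quad\text{for all }k\ge0.$$

## 6 Lower Bounds

In this section $\lambda=1$. A *logistic loss* is a function $f_i$ as in (1) with $\varphi_{ij}(t)=\log(1+e^{-t})$. The lower bounds require approximation only of its actual Hessians, which is weaker than approximation of all of $\mathcal Z(\mathbf 1)$.

**Theorem 6.1 (Arbitrary bases).** Let $d,k\ge2$ be integers and $0<\varepsilon\le1/8$. There is a logistic loss on $\mathbb R^d$ with $L=2k$ and $kd/2\le\kappa\le kd$ that has the following property. Every subspace $W\subseteq\mathcal S^d$ containing a relative $\varepsilon$-approximation of each Hessian satisfies

$$\dim W\ge\tfrac1{1600}\min\{d^2,\kappa/\varepsilon^2\}.$$

For $k=2$, an additive error $\varepsilon L/4$ implies relative error $\varepsilon$, and $\kappa\ge d\ge r$. Thus Theorem 4.1, together with the exact bound $r(r+1)/2$, is optimal over all bases.

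**Theorem 6.2 (The logarithm is necessary).** Let $K\ge4$ be an integer and $0<\varepsilon\le1/2$. There is a logistic loss with $\kappa=15K^3$ that has the following property. If each Hessian has a relative $\varepsilon$-approximation $H(h)$ with $h\ge0$ supported on $S$, then

$$|S|\ge\frac{K^3\log K}{16\,\varepsilon^2}=\Omega\Big(\frac{\kappa\log\kappa}{\varepsilon^2}\Big).$$

A single Hessian $H(w)$ needs only $O(\kappa/\varepsilon^2)$ terms, by Theorem 4.1 applied to the vectors $\sqrt{w_j}\,(H(w)+\lambda I)^{-1/2}b_j$. So the logarithm comes from requiring one support for all Hessians.

Finally, both the refitting of coefficients and the GLM structure are needed.

**Proposition 6.3.** Let $d$ be even.

(i) There is a logistic loss $f_i$ on $\mathbb R^d$ such that every $g(x)=\frac1m\sum_j\omega_j\varphi_{ij}(a_{ij}^\top x)$ with at most $d^2/8$ nonzero weights satisfies $\sup_x\|\nabla^2g(x)-\nabla^2f_i(x)\|\ge L/4$.

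(ii) There is a $C^\infty$ function $g$ on $\mathbb R^d$ with $I\preceq\nabla^2g\preceq3I$ such that every subspace of dimension at most $d^2/8$ has operator-norm distance at least $c_2$ from some Hessian of $g$.

## 7 Extensions

By a change of variables, $\lambda I$ in Theorem 5.1 can be replaced by any $B\succ0$, with $\kappa=\operatorname{tr}(B^{-1}H(\mathbf 1))$.

Our results concern the size of the basis, and we do not claim a better total communication complexity for (1). Algorithm 1 reveals the selected points, solves a semidefinite program in each round, and is only shown to converge linearly.

Two questions remain open. First, the proof of Theorem 4.1 gives no polynomial-time construction; Theorem 5.1(i) with $\lambda=L$ finds a support efficiently, at the cost of a logarithm. Second, for relative error and *arbitrary* subspaces, Theorems 5.1 and 6.1 differ by a factor $\log\kappa$.

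## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.

[2] E. Akbas, S. Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816, 2026.

[3] G. Aubrun, C. Lancien. Zonoids and sparsification of quantum measurements. Positivity 20, 2016.

[4] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41, 2012.

[5] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML, 2007.

[6] S. Floyd, M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning 21, 1995.

[7] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

[8] O. Friedland, P. Youssef. Approximating matrices and convex bodies through Kadison–Singer. arXiv:1605.03861, 2016.

[9] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020. arXiv:2002.10726.

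[10] R. Islamov, X. Qian, P. Richtárik. Distributed second order methods with fast rates and compressed communication. ICML, 2021.

[11] T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. Colloq. Math. 3, 1954.

[12] V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math. 152, 2000.

[13] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 1973.

[14] X. Qian, R. Islamov, M. Safaryan, P. Richtárik. Basis matters: better communication-efficient second order methods for federated learning. arXiv:2111.01847, 2021.

[15] J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM J. Discrete Math. 13, 2000.

[16] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA, 2020.

[17] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

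[18] T. Rothvoss. Constructive discrepancy minimization for convex sets. SIAM J. Comput. 46, 2017.

[19] M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal. 164, 1999.

[20] M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: making Newton-type methods applicable to federated learning. ICML, 2022.

[21] D. Slepian. The one-sided barrier problem for Gaussian noise. Bell System Tech. J. 41, 1962.

[22] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

# Appendix

## A Proof of Lemma 3.2

(i) The support function of $\mathcal Z(\omega)$ is $Z\mapsto\sum_j\omega_j(b_j^\top Zb_j)_+$. That of the operator-norm unit ball is $\|Z\|_*$. The hypothesis therefore says that each zonotope lies in the $\delta$-neighborhood of the other.

(ii) Fix $w\in[0,1]^m$, and let $H=H(w)$ and $B=H+\lambda I$. Consider the convex set of pairs

$$\big(H+\varepsilon B-H(h),\ \ H(h)-H+\varepsilon B\big),\qquad h\ge0\text{ supported on }S.$$

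If some pair consists of two positive definite matrices, then (2) holds. Otherwise, separation from the open cone of such pairs gives $X,Y\succeq0$, not both zero, with

$$\langle Y-X,\,H(h)-H\rangle+\varepsilon\langle X+Y,B\rangle\le0\quad\text{for all such }h.$$

Letting $h_j\to\infty$ shows that $b_j^\top Yb_j\le b_j^\top Xb_j$ for $j\in S$. Taking $h=0$ gives

$$\varepsilon\lambda\operatorname{tr}(X+Y)\le\langle(1-\varepsilon)Y-(1+\varepsilon)X,\,H\rangle\le\sum_j\big((1-\varepsilon)b_j^\top Yb_j-b_j^\top Xb_j\big)_+.$$

This contradicts (3), since $\operatorname{tr}(X+Y)>0$. ∎

## B Proofs for Additive Error

Let $\gamma$ denote standard Gaussian measure. We use three published results.

* **Slepian's inequality [21].** Let $U,V$ be centered Gaussian vectors with $\mathbb EU_a^2=\mathbb EV_a^2$ and $\mathbb EU_aU_b\ge\mathbb EV_aV_b$ for all $a,b$. Then $\mathbb P(U_a\le t_a\ \forall a)\ge\mathbb P(V_a\le t_a\ \forall a)$ for all thresholds $t_a$.
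* **Prékopa's theorem [13].** Marginals of log-concave functions are log-concave.
* **Partial coloring [18].** There is $c_0>0$ such that every closed symmetric convex $K\subseteq\mathbb R^N$ with $\gamma(K)\ge e^{-c_0N}$ contains a point of $[-1,1]^N$ with at least $c_0N$ coordinates in $\{-1,1\}$.

### B.1 Lemmas

**Lemma B.1.** Let $A_1,\dots,A_N\succeq0$ have rank at most one, and let $g_j$ be independent standard Gaussians. Then

$$\mathbb P\Big(\sum_jg_jA_j\preceq I\Big)\ge\exp\Big(-\sum_j(\operatorname{tr}A_j)^2\Big).$$

*Proof.* Write $A_j=v_jv_j^\top$, and let $\Gamma_J$ be the Gram matrix of $(v_j)_{j\in J}$. Then

$$p(z):=\det\Big(I-\sum_jz_jA_j\Big)=\sum_{J\subseteq[N]}(-1)^{|J|}\det(\Gamma_J)\prod_{j\in J}z_j .$$

Let $B_t$ be a standard Brownian motion in $\mathbb R^N$. Since $p$ is affine in each variable, $p(B_t)$ is a continuous martingale starting at $1$. Orthonormality of the monomials and Hadamard's inequality give

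$$\mathbb E\,p(B_1)^2=\sum_J\det(\Gamma_J)^2\le\prod_j\big(1+(\operatorname{tr}A_j)^2\big)\le\exp\Big(\sum_j(\operatorname{tr}A_j)^2\Big).$$

Let $\sigma$ be the first time at which $p(B_t)=0$. By optional stopping and Cauchy–Schwarz,

$$1=\mathbb E\big[p(B_1)\mathbf 1_{\sigma>1}\big]\le\big(\mathbb E\,p(B_1)^2\big)^{1/2}\,\mathbb P(\sigma>1)^{1/2}.$$

If $\sigma>1$, the path $I-\sum_j(B_t)_jA_j$ starts at $I$ and is nonsingular on $[0,1]$. It is therefore positive definite at time $1$. ∎

Given matrices $A_j$ and $X,Y\succeq0$, write $X_j:=\langle A_j,X\rangle$ and $Y_j:=\langle A_j,Y\rangle$. For $\alpha>0$, let $P$ be the closed convex set of all $z=((u_j,v_j))_{j\le N}\in(\mathbb R^2)^N$ such that

$$\sum_j\big(u_j\max\{X_j,Y_j\}+v_j\min\{X_j,Y_j\}\big)\le\alpha\operatorname{tr}(X+Y)\quad\text{for all }X,Y\succeq0.\tag{4}$$

For $D\in[0,1]^N$, let $Dz$ be obtained by multiplying the block $z_j\in\mathbb R^2$ by $D_j$.

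**Lemma B.2.** Let the $A_j$ be as in Lemma B.1, and let $g$ be standard Gaussian in $(\mathbb R^2)^N$. For every $D\in[0,1]^N$,

$$\mathbb P(Dg\in P)\ge\exp\Big(-\frac2{\alpha^2}\sum_j(\operatorname{tr}A_j)^2\Big).$$

*Proof.* Write the blocks of $g$ as $(g_j',g_j'')$, and define

$$U_{X,Y}=\sum_jD_j\big(g_j'\max\{X_j,Y_j\}+g_j''\min\{X_j,Y_j\}\big),\qquad V_{X,Y}=\sum_jD_j\big(g_j'X_j+g_j''Y_j\big).$$

For real numbers $a,b,a',b'$, the rearrangement inequality gives

$$\max\{a,b\}\max\{a',b'\}+\min\{a,b\}\min\{a',b'\}\ge aa'+bb',$$

with equality if $(a,b)=(a',b')$. Thus $U$ and $V$ satisfy the hypotheses of Slepian's inequality. Apply it with thresholds $\alpha\operatorname{tr}(X+Y)$ on finite sets increasing to a countable dense set of pairs. By continuity in $(X,Y)$,

$$\mathbb P(Dg\in P)\ge\mathbb P\big(V_{X,Y}\le\alpha\operatorname{tr}(X+Y)\ \ \forall X,Y\succeq0\big)=\mathbb P\Big(\sum_jg_j'D_jA_j\preceq\alpha I\Big)^2.$$

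Now apply Lemma B.1 to the matrices $D_jA_j/\alpha$. ∎

The next lemma is a Gaussian counterpart of [17, Theorem 22]. Its proof combines a fixed-point argument with the barycenter argument of Milman and Pajor [12].

**Lemma B.3.** Let $P\subseteq(\mathbb R^2)^N$ be a closed convex set containing $Q:=\{z:\|z_j\|\le\alpha\ \forall j\}$. Suppose that $\mathbb P(Dg\in P)\ge e^{-q}$ for all $D\in[0,1]^N$. Then there is $J\subseteq[N]$ with $|J|\ge N-2q/\alpha^2$ such that

$$\mathbb P\big(g_E\in3(P\cap-P)\big)\ge e^{-2q}$$

whenever $g_E$ is standard Gaussian on a coordinate subspace $E$ of $(\mathbb R^2)^J$.

*Proof.* Let $P_D=\{z:Dz\in P\}$ and $\beta(D)=\mathbb E[g\mid g\in P_D]$. The gauge of $P$ is finite, continuous and positively homogeneous, so it equals $1$ at $Dg$ with probability zero. By dominated convergence, $\beta$ is continuous in $D$. Jensen's inequality gives

$$e^{\|\beta\|^2}\le\mathbb E\big[e^{\langle\beta,g\rangle}\mid g\in P_D\big]\le e^{q+\|\beta\|^2/2},$$

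so $\|\beta(D)\|^2\le2q$.

By Brouwer's theorem, there is $D\in[0,1]^N$ with

$$D_j=\frac{\alpha}{\max\{\alpha,\|\beta_j(D)\|\}}\quad\text{for all }j.$$

Fix this $D$, and put $\beta=\beta(D)$ and $J=\{j:D_j=1\}$. Then $D\beta\in Q$. Each $j\notin J$ has $\|\beta_j\|>\alpha$, so there are at most $2q/\alpha^2$ such indices.

Define

$$\psi(z)=\mathbb P\big((z+g)/\sqrt2\in P_D\ \text{ and }\ (z-g)/\sqrt2\in P_D\big).$$

This function is log-concave by Prékopa's theorem. If $\tilde g$ is an independent copy of $g$, then $(\tilde g\pm g)/\sqrt2$ are independent standard Gaussians. Hence $a:=\int\psi\,d\gamma=\gamma(P_D)^2$, and the probability measure $\psi\,d\gamma/a$ has mean $\sqrt2\beta$. Jensen's inequality, applied first to $\log\psi$ and then to $t\log t$, gives

$$\log\psi(\sqrt2\beta)\ge\frac1a\int\psi\log\psi\,d\gamma\ge\log a\ge-2q.$$

So, with probability at least $e^{-2q}$, both points $D\beta\pm Dg/\sqrt2$ lie in $P$. Since $-D\beta\in Q\subseteq P$, both points $\pm Dg/\sqrt2$ then lie in $2P$. It follows that $Dg\in3(P\cap-P)$.

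Finally, write $Dg=g_E+y$, with $y$ independent of $g_E$. The function $y\mapsto\mathbb P(g_E+y\in3(P\cap-P))$ is even and log-concave, so it is largest at $y=0$. ∎

**Lemma B.4.** Let $A_1,\dots,A_N\succeq0$ have rank one. Suppose that $\|\sum_jA_j\|\le\Lambda$ and $\sum_j\operatorname{tr}A_j\le\varrho\Lambda$, where $\varrho\ge1$ and $N\ge C_1\varrho$. Then there is $u\in[-1,1]^N$, with at least $c_1N$ entries equal to $-1$, such that

$$\Big|\sum_ju_j\langle A_j,Z\rangle_+\Big|\le18\Lambda\sqrt{\varrho/N}\,\|Z\|_*\quad\text{for all symmetric }Z.$$

*Proof.* Rescale so that $\Lambda=1$. The set $J_0=\{j:\operatorname{tr}A_j\le2\varrho/N\}$ has at least $N/2$ elements, and $\sum_{j\in J_0}(\operatorname{tr}A_j)^2\le2\varrho^2/N$. Define $P$ by (4), using only the indices in $J_0$ and taking $\alpha=3\sqrt{\varrho/N}$.

Since $\sum_j(X_j+Y_j)\le\operatorname{tr}(X+Y)$, we have $Q\subseteq P$. By Lemma B.2, Lemma B.3 applies with $q=\varrho$. It gives $J\subseteq J_0$ with $|J|\ge N/2-2N/9\ge N/4$.

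Let $E\cong\mathbb R^J$ be the subspace of the $u$-coordinates indexed by $J$, and let $K=E\cap3(P\cap-P)$. Its Gaussian measure in $E$ is at least $e^{-2\varrho}$, which is at least $e^{-c_0|J|}$ if $C_1\ge8/c_0$. Partial coloring gives $u\in K\cap[-1,1]^J$ with at least $c_0N/4$ entries in $\{-1,1\}$. After replacing $u$ by $-u$ if necessary, at least $c_0N/8$ entries equal $-1$. Extend $u$ by zero.

Because $u\in K$,

$$\Big|\sum_ju_j\max\{X_j,Y_j\}\Big|\le3\alpha\operatorname{tr}(X+Y)\quad\text{for all }X,Y\succeq0.$$

Write $Z=Y-X$ with $X,Y\succeq0$ and $\operatorname{tr}(X+Y)=\|Z\|_*$. Then $\langle A_j,Z\rangle_+=\max\{X_j,Y_j\}-X_j$. Applying the last inequality to $(X,Y)$ and to $(X,0)$ gives the bound $6\alpha\|Z\|_*$. ∎

### B.2 Proof of Theorem 4.1

We add one coordinate in order to control the trace. Let

$$\tilde b_j=\big(b_j,\ \sqrt{L/T}\,\|b_j\|\big),\qquad\tilde H(\omega)=\sum_j\omega_j\tilde b_j\tilde b_j^\top,\qquad\varrho=1+T/L\le2T/L.$$

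The last diagonal entry of $\tilde H(\omega)$ is $(L/T)\operatorname{tr}H(\omega)$, and the trace of $\tilde H(\omega)$ is $\varrho$ times this entry. Thus $\operatorname{tr}\tilde H(\omega)\le\varrho\|\tilde H(\omega)\|$ for all $\omega\ge0$. Also $\|\tilde H(\mathbf 1)\|\le2L$, since this matrix is positive semidefinite and its two diagonal blocks have norm $L$.

Define the seminorm

$$\Delta(v)=\sup_{\|Z\|_*\le1}\Big|\sum_jv_j(\tilde b_j^\top Z\tilde b_j)_+\Big|,$$

where $Z$ ranges over $\mathcal S^{d+1}$. Testing on rank-one $Z\succeq0$ gives $\|\tilde H(v)\|\le\Delta(v)$.

Put $s=C_2\varrho/\varepsilon^2$ with $C_2\ge C_1$ large, and start from $\omega=\mathbf 1$. While $\omega$ has $N>s$ nonzero entries, apply Lemma B.4 to the nonzero matrices $\omega_j\tilde b_j\tilde b_j^\top$ with $\Lambda=3L$, and replace $\omega_j$ by $\omega_j(1+u_j)$.

Each step multiplies the support size by at most $1-c_1$, and the size before each step exceeds $s$. Summing the errors backwards from the latest step gives

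$$\Delta(\omega-\mathbf 1)\le54L\sqrt{\varrho/s}\,\sum_{k\ge0}(1-c_1)^{k/2}\le\varepsilon L$$

if $C_2$ is large enough. In particular $\|\tilde H(\omega)\|\le3L$, so by induction the hypotheses of Lemma B.4 hold at the next step.

The process ends with at most $s\le2C_2T/(L\varepsilon^2)$ nonzero weights. Restricting $Z$ to the first $d$ coordinates and using Lemma 3.2(i) gives the Hausdorff bound. The last diagonal entry of $\tilde H(\omega)$ is at most $L+\varepsilon L$, so $\operatorname{tr}H(\omega)\le2T$. ∎

## C Proofs for Relative Error

In this section, put

$$X_j:=\frac{b_j^\top Xb_j}{\|b_j\|^2},\qquad Y_j:=\frac{b_j^\top Yb_j}{\|b_j\|^2},\qquad\rho_l:=2^{-l}\quad(l\ge0).$$

Let $\mathcal D$ be the set of pairs $X,Y\succeq0$ with $\operatorname{tr}(X+Y)\le1$. For such a pair and $\theta\in(0,1]$, call an index $j$

* *negative* if $Y_j\le X_j$;
* *$(\theta,l)$-positive* if $\rho_l+Y_j\ge e^\theta(\rho_l+X_j)$.

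These two conditions exclude each other, and each is a linear inequality in $(X,Y)$.

### C.1 A lemma

**Lemma C.1.** Fix $\theta\in(0,1]$. There is a map $R_\theta$ from finite sequences of subsets of $[m]$ to subsets of $[m]$, depending only on $\theta$ and the $b_j$, with the following property. For every $(X,Y)\in\mathcal D$, there are sets $M_0,M_1,\dots\subseteq[m]$ such that

$$\sum_{l\ge0}\rho_l|M_l|\le48/\theta^2,\tag{5}$$

and each $R_\theta(M_0,\dots,M_l)$ contains all $(\theta,l)$-positive indices and no negative index.

*Proof.* Define

$$F_\rho(X,Y)=\operatorname{tr}(X+Y)-\rho\log\det(I+X/\rho)-\rho\log\det(I+Y/\rho).$$

On $\mathcal D$, this function is strictly convex and takes values in $[0,1]$. It does not decrease when $\rho$ decreases, because $\rho\log(1+t/\rho)$ is nondecreasing in $\rho$ for $t\ge0$.

Let $\chi(\mu)=\mu-1-\log\mu$. The Bregman divergence of $F_\rho$ at $(X',Y')$, with base point $(\hat X,\hat Y)$, equals $\rho\sum\chi(\mu)$. The sum runs over the eigenvalues of $(\rho I+\hat X)^{-1}(\rho I+X')$ and of $(\rho I+\hat Y)^{-1}(\rho I+Y')$. A generalized Rayleigh quotient lies between the extreme eigenvalues, and $\chi$ is convex and nonnegative. So, for every $j$, the divergence is at least

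$$\rho\,\chi\Big(\frac{\rho+X'_j}{\rho+\hat X_j}\Big)+\rho\,\chi\Big(\frac{\rho+Y'_j}{\rho+\hat Y_j}\Big).\tag{6}$$

Given $(X,Y)$, run the following procedure. It maintains a compact convex set $V$ containing $(X,Y)$, starting from $V=\mathcal D$. In pass $l=0,1,\dots$, it visits $j=1,\dots,m$ in order and does three things.

1. It computes the minimizer $(\hat X,\hat Y)$ of $F_{\rho_l}$ over $V$.
2. It guesses "positive" if $\rho_l+\hat Y_j\ge e^{\theta/2}(\rho_l+\hat X_j)$, and "negative" otherwise.
3. It records a *mistake* if it guessed "positive" and $j$ is negative, or if it guessed "negative" and $j$ is $(\theta,l)$-positive. After a mistake, it intersects $V$ with the half-space that defines the true status of $j$.

Let $M_l$ be the set of mistakes in pass $l$. At a mistake, the true status is the opposite of the guess. Hence passes $0,\dots,l$ can be replayed from $M_0,\dots,M_l$ without knowing $(X,Y)$. Define $R_\theta(M_0,\dots,M_l)$ as the symmetric difference of $M_l$ and the set of indices guessed "positive" in pass $l$. This set has the required separation property. For sequences that never arise, put $R_\theta=\emptyset$.

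It remains to prove (5). Consider a mistake at $j$ in pass $l$, and let $(X',Y')$ be the minimizer after the update. By the choice of threshold,

$$\Big|\log\frac{\rho_l+Y'_j}{\rho_l+X'_j}-\log\frac{\rho_l+\hat Y_j}{\rho_l+\hat X_j}\Big|\ge\frac\theta2.$$

So one of the two ratios in (6) equals $e^t$ with $|t|\ge\theta/4$. The function $\chi(e^t)=e^t-1-t$ increases as $t$ moves away from $0$, and is at least $t^2/3$ on $[-1,1]$. Therefore (6) is at least $\rho_l\theta^2/48$.

By first-order optimality of $(\hat X,\hat Y)$ over the old set $V$, the value $\min_VF_{\rho_l}$ increases by at least the divergence. This value does not decrease between passes, and it always lies in $[0,1]$. Summing over all mistakes proves (5). ∎

### C.2 Proof of Theorem 5.1

(i) Let $\theta_i=2^i\varepsilon/3$, where $i\ge0$ ranges over the integers with $\theta_i\le1/3$. To each tuple $(i,M_0,\dots,M_l)$ assign the length

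$$\ell=(i+l+2)\log2+\sum_{k=0}^l\Big(|M_k|\log(1+m\theta_i^2)+\theta_i^{-2}\Big).$$

We have

$$\sum_{M\subseteq[m]}(1+m\theta_i^2)^{-|M|}=\Big(1+\frac1{1+m\theta_i^2}\Big)^m\le e^{1/\theta_i^2}.$$

So the sum of $e^{-\ell}$ over all tuples is at most $1$. The sample $S$ misses a fixed set $R$ with probability at most $e^{-s\pi(R)}$. By a union bound, with probability at least $1-\zeta$, every set $R=R_{\theta_i}(M_0,\dots,M_l)$ disjoint from $S$ satisfies

$$\pi(R)\le\big(\ell+\log(1/\zeta)\big)/s.\tag{7}$$

We verify (3) on this event. By homogeneity, assume that $\operatorname{tr}(X+Y)=1$. Every index in $S$ is negative for $(X,Y)$. Let $P_{il}$ be the set of $(\theta_i,l)$-positive indices. Lemma C.1 places $P_{il}$ inside a set to which (7) applies.

Put $\Gamma=\log((2+m\varepsilon^2)/\zeta)\ge1$. Multiply (7) by $\rho_l$ and sum over $l$. Using $\sum_{l\ge k}\rho_l=2\rho_k$ and (5), we get

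$$s\sum_l\rho_l\,\pi(P_{il})\le2i+6+2\log\frac1\zeta+\frac{4+96\log(1+m\theta_i^2)}{\theta_i^2}\le\frac{C_3(i+1)\Gamma}{\theta_i^2}.\tag{8}$$

The second inequality uses $\log(1+m\theta_i^2)\le\Gamma+2i$.

Now suppose that $X_j<(1-\varepsilon)Y_j$, and put $t=1-X_j/Y_j\in(\varepsilon,1]$. Since $0<Y_j\le1$, we can choose $l$ and $i$ with $Y_j\le\rho_l<2Y_j$ and $t/6<\theta_i\le t/3$. Then

$$\frac{\rho_l+X_j}{\rho_l+Y_j}=1-\frac{tY_j}{\rho_l+Y_j}\le1-\frac t3\le e^{-\theta_i}.$$

Thus $j\in P_{il}$, and $Y_j-X_j=tY_j\le6\theta_i\rho_l$. Together with (8), this gives

$$\sum_j\pi_j\big((1-\varepsilon)Y_j-X_j\big)_+\le6\sum_i\theta_i\sum_l\rho_l\,\pi(P_{il})\le\frac{6C_3\Gamma}s\sum_i\frac{i+1}{\theta_i}\le\frac{72C_3\Gamma}{s\varepsilon}.$$

If $s\ge144C_3\kappa\Gamma/\varepsilon^2$, the right side is at most $\varepsilon/(2\kappa)$. Multiplying by $T$ gives (3), and Lemma 3.2(ii) applies.

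(ii) If $L\le\varepsilon\lambda$, the empty set is a relative $\varepsilon$-support. Otherwise $\kappa>\varepsilon$, and we apply Theorem 4.1 with accuracy $\varepsilon\lambda/(3L)$. This gives weights $\omega$ with

$$m'\le\frac{9C\,TL}{\varepsilon^2\lambda^2}\le\frac{9C\kappa^2}{\varepsilon^2}$$

nonzero entries and $\operatorname{tr}H(\omega)\le2T$. Every matrix in $\mathcal Z(\mathbf 1)$ has a relative $(\varepsilon/3)$-approximation in $\mathcal Z(\omega)$.

Apply part (i) to the $m'$ vectors $\sqrt{\omega_j}\,b_j$, with accuracy $\varepsilon/3$ and $\zeta=1/2$. Since $m'\varepsilon^2\le9C\kappa^2$, the resulting support has size $O(\kappa\log(2+\kappa)/\varepsilon^2)$. Rounding up is harmless because $\kappa/\varepsilon^2>1$. The two approximations compose, since $(1+\varepsilon/3)^2\le1+\varepsilon$ and $(1-\varepsilon/3)^2\ge1-\varepsilon$. ∎

### C.3 Proof of Theorem 5.2

Let $B=\nabla^2f(x^*)\succeq\lambda I$, and suppose that $|x^k-x^*|_\star\le\varepsilon\lambda^{3/2}/M$. Then $\|x^k-x^*\|\le\varepsilon\lambda/M$. So all Hessians of $f$ on the segment $[x^*,x^k]$ lie between $(1-\varepsilon)B$ and $(1+\varepsilon)B$. The same holds for their average $\bar B$, which satisfies $\nabla f(x^k)=\bar B(x^k-x^*)$.

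Averaging (2) over the devices gives $(1-\varepsilon)^2B\preceq G^k\preceq(1+\varepsilon)^2B$. Since

$$x^{k+1}-x^*=(G^k)^{-1}(G^k-\bar B)(x^k-x^*),$$

we obtain

$$|x^{k+1}-x^*|_\star\le\frac{3\varepsilon+\varepsilon^2}{(1-\varepsilon)^2}\,|x^k-x^*|_\star\le4\varepsilon\,|x^k-x^*|_\star.$$

The theorem follows by induction. ∎

## D Proofs of the Lower Bounds

Any vectors $b_j$ arise from a logistic loss, by taking $a_{ij}=2\sqrt m\,b_j$. We have $4\varphi''(0)=1$, and $\varphi''(t)\to0$ as $|t|\to\infty$. Hence, for every $x$,

$$\lim_{t\to\infty}\nabla^2f_i(tx)=H(w^x),\qquad w^x_j:=\mathbf 1[b_j^\top x=0].\tag{9}$$

We also use the following fact. If a random vector $v\in\mathbb R^N$ has covariance $\sigma^2I$ and $W'$ is a subspace, then projecting onto $W'^\perp$ gives

$$\mathbb E\operatorname{dist}(v,W')^2\ge\sigma^2(N-\dim W').\tag{10}$$

### D.1 Proof of Theorem 6.1

Let $D=\lfloor\min\{d/2,\,k/(100\varepsilon^2)\}\rfloor\ge1$. On the vertex set $[d]$, take $\lfloor d/(2D)\rfloor$ disjoint copies of the complete bipartite graph $K_{D,D}$. They cover $d'\ge d/2$ vertices and have $m=d'D/2$ edges. To each edge $pq$ assign the vector

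$$b_{pq}=\sqrt{k/D}\,(e_p-e_q).$$

Then $L=2k$ and $\kappa=T=kd'$.

If $-\varepsilon B\preceq E\preceq\varepsilon B$, then $\operatorname{tr}((\varepsilon B-E)(\varepsilon B+E))\ge0$, that is, $\|E\|_{\rm F}\le\varepsilon\|B\|_{\rm F}$. So every Hessian $H$, and hence every limit in (9), satisfies

$$\operatorname{dist}_{\rm F}(H,W)\le\varepsilon\|H+I\|_{\rm F}.\tag{11}$$

Choose the entries of $x$ independently and uniformly from $[k]$, and let $H=H(w^x)$. The variables $w^x_{pq}=\mathbf 1[x_p=x_q]$ are pairwise independent, with mean $1/k$ and common variance at least $1/(2k)$.

Suppose that $\dim W\le m/2$. Apply (10) to the $m$ entries $H_{pq}=-(k/D)w^x_{pq}$, one for each edge. This gives

$$\mathbb E\operatorname{dist}_{\rm F}(H,W)^2\ge\frac m2\cdot\frac k{2D^2}=\frac{d'k}{8D}.$$

On the other hand, summing over off-diagonal and diagonal entries,

$$\mathbb E\|H\|_{\rm F}^2\le\frac{k^2}{D^2}\Big(\frac{2m}k+d'\Big(\frac Dk+\frac{D^2}{k^2}\Big)\Big)=d'\Big(1+\frac{2k}D\Big).$$

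Therefore $\mathbb E\|H+I\|_{\rm F}^2\le2\,\mathbb E\|H\|_{\rm F}^2+2d\le d'(6+4k/D)$. Now (11) gives $k/(8D)\le\varepsilon^2(6+4k/D)$. Since $\varepsilon\le1/8$, this forces $D\ge k/(96\varepsilon^2)$, contrary to the choice of $D$. Hence

$$\dim W>\frac m2\ge\frac{dD}8\ge\min\Big\{\frac{d^2}{32},\frac{kd}{1600\,\varepsilon^2}\Big\}.\qquad∎$$

### D.2 Proof of Theorem 6.2

Let $t=\lceil K/\varepsilon^2\rceil$, $N=Kt$ and $\eta=5K/t^2$. Denote the standard basis of $\mathbb R^{2N+1}$ by $e_0,e_1,\dots,e_N,e'_1,\dots,e'_N$, and take

$$b_{pq}=\sqrt\eta\,(e_0+e_p+e'_q),\qquad(p,q)\in[N]^2.$$

This is a model with two categorical features and an intercept. It has $\kappa=3\eta N^2=15K^3$.

*Step 1: $S$ meets every block $A\times B$ with $|A|=|B|=t$.* Suppose that $S$ misses such a block. Put $\sigma=1/(2\varepsilon)\ge1$ and

$$v=\sum_{p\in A}e_p+\sum_{q\in B}e'_q-e_0,\qquad Y=(\sigma e_0+v)(\sigma e_0+v)^\top,\qquad X=(\sigma e_0-v)(\sigma e_0-v)^\top.$$

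Then

$$b_{pq}^\top(Y-X)b_{pq}=4\sigma\eta\big(\mathbf 1_A(p)+\mathbf 1_B(q)-1\big),$$

which is nonpositive outside the block. So $\langle Y-X,H(h)\rangle\le0$ for every $h\ge0$ supported on $S$. By (2), every Hessian $H$ then satisfies

$$\langle Y-X,H\rangle\le\varepsilon\langle X+Y,H+I\rangle.$$

Use (9) with $x=\sum_{p\notin A}e_p+\sum_{q\notin B}e'_q$, for which $w^x$ is the indicator of $A\times B$. We obtain

$$4\sigma\eta t^2\le\varepsilon\big((2\sigma^2+2)\eta t^2+2\sigma^2+4t+2\big)\le2\sigma\eta t^2+2\sigma+4\varepsilon t.$$

Hence $5K=\eta t^2\le1+4\varepsilon^2t\le4K+2$, which is false for $K\ge4$.

*Step 2: a set that meets all these blocks is large.* This is the classical counting argument of [11, 15]. Suppose that $|S|\le NK\log K/16$. Then at least $N/2$ rows contain at most $D:=K\log K/8$ elements of $S$.

Choose a uniformly random set $B$ of $t$ columns. Since $N-t\ge N/2$ and $2D/N\le1/2$, each such row has no element of $S$ in these columns with probability at least

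$$(1-2D/N)^t\ge e^{-4Dt/N}=K^{-1/2}.$$

So, for some $B$, there are at least $N/(2\sqrt K)\ge t$ such rows. This contradicts Step 1. Therefore

$$|S|>\frac{K^2t\log K}{16}\ge\frac{K^3\log K}{16\,\varepsilon^2}.\qquad∎$$

### D.3 Proof of Proposition 6.3

Write $d=2D$.

(i) Take $b_{pq}=e_p-e_q$ over the edges of $K_{D,D}$, so that $L=2D$. If at most $D^2/2$ weights are nonzero, then some left vertex $p$ has at least $D/2$ edges of weight zero. Let $x$ vanish at $p$ and at the other endpoints of these edges, and let it take distinct nonzero values elsewhere. Then $w^x$ is the indicator of exactly these edges.

As $t\to\infty$, we have $\nabla^2g(tx)\to0$. By (9), the $(p,p)$ entry of $\nabla^2f_i(tx)$ tends to a value of at least $D/2=L/4$.

(ii) Fix a smooth function $\psi$ on $\mathbb R$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For symmetric $B$ with $\|B\|\le1$, let $q_B(x)=\frac12\psi(\|x\|^2)\,x^\top Bx$. Its Hessian is

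$$\psi B+2\psi'\,(xx^\top B+Bxx^\top)+(x^\top Bx)\big(\psi'I+2\psi''xx^\top\big),$$

where $\psi,\psi',\psi''$ are evaluated at $\|x\|^2$. The norm of this matrix is at most an absolute constant $C_0$.

For each $D\times D$ signed permutation matrix $U$, let

$$B_U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}.$$

Choose points $x_U$ at mutual distances at least $3$, and set

$$g(x)=\|x\|^2+C_0^{-1}\sum_Uq_{B_U}(x-x_U).$$

The summands have disjoint supports. Hence $I\preceq\nabla^2g\preceq3I$ and $\nabla^2g(x_U)=2I+B_U/C_0$.

For a uniformly random $U$, the $D^2$ entries are uncorrelated and have variance $1/D$. Let $\dim W\le D^2/2$, and let $W'$ be the space of upper-right blocks of matrices in $W$. By (10), some $U$ has Frobenius distance at least $\sqrt{D/2}$ from $W'$, and hence operator-norm distance at least $1/\sqrt2$. The Hessian at $x_U$ therefore has distance at least $c_2:=1/(\sqrt2\,C_0)$ from $W$. ∎
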